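# Approximable cases of quadratic bottleneck knapsack problems with a matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quadratic bottleneck knapsack problem with an additional matroid constraint, a model that includes the quadratic bottleneck spanning tree problem. To each class of nonnegative cost matrices closed under principal submatrices we assign a number $\varphi\in[1,\infty]$, its fork ratio. For every $\rho>\varphi$ we give a deterministic $\rho^{17}$-approximation algorithm that runs in quasi-polynomial time. For $\rho<\varphi$, a $\rho$-approximation needs exponentially many calls to the matroid oracle. It is also NP-hard for spanning trees, provided the obstructions in the class can be constructed efficiently. Thus, in the oracle model, a constant ratio is attainable in quasi-polynomial time exactly when $\varphi<\infty$, and an approximation scheme exactly when $\varphi=1$. The main tool is a polynomial time rounding theorem for matroids with conflicts that loses no weight. It also gives a polynomial time constant-factor approximation for max-min dispersion in arbitrary metrics under a matroid constraint, and in particular for fair max-min diversification with exact quotas.

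**Keywords** Quadratic bottleneck · Knapsack problem · Matroid · Conflict graph · Approximation · Dispersion

## 1 Introduction

Let $E=\{1,\dots,n\}$ be a set of items with rational weights $w_j\ge 0$, let $c>0$, and let $Q=(q_{ij})$ be a nonnegative $n\times n$ cost matrix. Let $M$ be a matroid on $E$, given by an independence oracle. The *matroid constrained quadratic bottleneck knapsack problem* (MQBKP) is

$$
\begin{aligned}
&\text{Minimize} && \max\{q_{ij}: (i,j)\in S\times S\}\\
&\text{Subject to} && \textstyle\sum_{j\in S}w_j\ge c,\\
& && S \text{ is independent in } M.
\end{aligned}
$$

We assume that the instance is feasible. We also assume that $Q$ is symmetric, since $q_{ij}$ may be replaced by $\max\{q_{ij},q_{ji}\}$.

For the free matroid this is the quadratic bottleneck knapsack problem (QBKP) of Zhang and Punnen (2013). In their portfolio model, a matroid can express limits on the number of investments per sector. With unit weights and $c$ equal to the rank of $M$ we obtain the *base problem*. Its graphic case is the quadratic bottleneck spanning tree problem (QBST); see Punnen and Zhang (2011).

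Zhang and Punnen (2013) showed that QBKP has no constant-factor approximation unless $P=NP$, and they solved it for several families of matrices. They asked which further special cases are solvable, or approximable within a constant. We answer the approximation question for MQBKP, up to quasi-polynomial time, for every class of matrices that is *hereditary*, that is, closed under deleting and renumbering items.

The answer depends on one configuration. Let $\theta\ge0$ and $\rho\ge1$. A *$(\theta,\rho)$-fork* consists of three distinct items, a *center* $a$ and *leaves* $b,b'$, with

$$
q_{ab},\,q_{ab'}>\rho\theta\qquad\text{and}\qquad q_{bb'},\,q_{aa},\,q_{bb},\,q_{b'b'}\le\theta .
$$

A *$\rho$-packing of order $t$* consists of $t$ disjoint $(\theta,\rho)$-forks, for a common $\theta$, such that all costs between different forks are at most $\theta$. The *fork ratio* of a class $\mathcal Q$ is

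$$
\varphi(\mathcal Q)=\inf\{\rho\ge1:\ \text{the $\rho$-packings in members of $\mathcal Q$ have bounded order}\},
$$

where $\inf\emptyset=\infty$.

We show that ratios below $\varphi$ are intractable and that every ratio above $\varphi^{17}$ is attainable in quasi-polynomial time. For matrices with no $(\theta,\rho)$-fork, a ratio of $\rho^{17}$ is attained in polynomial time. If only oracle calls are counted and only the value of the base problem is wanted, the threshold is exactly $\varphi$. The algorithms apply to QBKP itself, whereas the lower bounds use the matroid.

Forks are known to govern the corresponding exact problems. Spanning trees with conflict pairs can be handled by matroid intersection when the conflict graph is a disjoint union of cliques (Zhang et al. 2011). The problem is NP-hard when this graph is a disjoint union of three-vertex paths (Darmann et al. 2011). Approximation raises a new difficulty. If $q_{ij}=1/d(i,j)$ for a metric $d$, and $q_{ii}=0$, then there is no $(\theta,2)$-fork. Yet the conflict graph at a single threshold can be any graph.

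This example contains *fair max-min diversification*, in which a prescribed number of points is chosen from each of $m$ groups so as to maximize the smallest distance. Moumoulidou et al. (2021) obtained the ratio $3m-1$. Addanki et al. (2022) improved it to essentially $m+1$, and obtained constant ratios when the quotas are met only approximately or in expectation. To our knowledge, no constant ratio was known for general metrics with exact quotas. We obtain one for every matroid, although the constant is large.

The algorithms rest on a rounding theorem, Theorem 3. For bases without weights, the existence of the set it produces follows from the topological results of Aharoni and Berger (2006) and Meshulam (2003), which give no efficient algorithm. Our proof uses local search in the style of Haxell (1995). Efficient versions of that search need a multiplicative surplus (Annamalai 2018; Graf and Haxell 2020; Graf et al. 2022; for matroids, Davies et al. 2020), and our instances have none. We therefore treat the tight regions separately, in the spirit of the large items of Bansal and Sviridenko (2006). The new step is to reconcile the two kinds of region by passing to a half-integral solution.

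The paper is organized as follows. Section 2 contains the lower bounds. Section 3 proves the rounding theorem, and Sect. 4 derives the approximation algorithm and the classification. Variations are treated in Sect. 5, and Sect. 6 concludes.

## 2 Computational complexity

Throughout, an oracle call has unit cost, and so does a comparison of an entry of $Q$ with a fixed multiple of another entry.

**Theorem 1** *Let $\mathcal Q$ be hereditary and let $1\le\rho<\varphi(\mathcal Q)$. Any algorithm that, with probability at least $2/3$, finds a $\rho$-approximate solution of the base problem on $\mathcal Q$ needs $2^{\Omega(n)}$ oracle calls. The same holds for estimating the optimal value within a factor $\rho$.*

*Proof* For every even $t$, the class contains a matrix on $n=3t$ items that form a $\rho$-packing, say at threshold $\theta$. Call a set of $t$ leaves *paired* if it consists of the leaves of $t/2$ forks. Two paired sets share at most $t-2$ elements. Hence, after any collection of paired sets is removed from the family of all $t$-sets of leaves, the remaining sets are the bases of a (sparse paving) matroid. This construction is due to Lovász (1981) and Jensen and Korte (1982).

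Take the direct sum of such a matroid with the uniform matroid of rank $t/2$ on the centers. Let $M_0$ be the result when all paired sets are removed, and $M_Y$ the result when all except $Y$ are removed.

A base of cost at most $\rho\theta$ contains no center together with one of its own leaves. It has $t/2$ centers and $t$ leaves, so its leaves form a paired set. Thus $M_0$ has no such base, while $M_Y$ has exactly one, and its cost is at most $\theta$.

A query distinguishes $M_Y$ from $M_0$ only if its set of leaves is $Y$. For uniformly random $Y$, finding $Y$ or distinguishing $M_Y$ from $M_0$ therefore takes $\Omega\big(\binom{t}{t/2}\big)$ queries. □

Call $\mathcal Q$ *constructible* if, for each $1\le\rho<\varphi(\mathcal Q)$, a member of $\mathcal Q$ and a $\rho$-packing of order $t$ in it can be produced in time polynomial in $t$. For example, a hereditary class whose entries come from a finite set is constructible. Indeed, by Ramsey's theorem it has packings of every order that repeat one fixed $3\times3$ block on the diagonal and another above it.

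**Theorem 2** *Let $\mathcal Q$ be hereditary and constructible, and let $1\le\rho<\varphi(\mathcal Q)$. Then it is NP-hard to approximate QBST on $\mathcal Q$ within $\rho$.*

*Proof* The reduction follows the idea of Darmann et al. (2011). Satisfiability is NP-complete when each variable occurs at most three times (Tovey 1984). We may assume that one literal of each variable occurs once and the other once or twice.

Take a sufficiently large $\rho$-packing at threshold $\theta$, and give each variable a fork. Its center represents the single occurrence, and its leaves represent the opposite occurrences. In addition, give each occurrence a *neutral* item, the center of a further fork used for nothing else. Delete all unused items.

For $m$ clauses, take vertices $u_0,\dots,u_m$. For each occurrence in clause $j$, join $u_{j-1}$ to $u_j$ by a new path with two edges. These edges are the item of the occurrence and its neutral item.

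If the formula is satisfiable, the neutral edges and one true occurrence per clause form a spanning tree of cost at most $\theta$. Conversely, every spanning tree contains an occurrence from each clause. If its cost is at most $\rho\theta$, no two of these occurrences are opposite, so the formula is satisfiable. □

## 3 A polynomial time rounding algorithm

We use *stable* for graphs and *independent* for matroids. In a graph, $N_s(X)$ is the set of vertices at distance at most $s$ from $X$, including $X$ itself. We write $x(X)=\sum_{v\in X}x_v$, and $P(M)$ denotes the convex hull of the independent sets of $M$. Put $K=40000$.

**Theorem 3** *Let $M$ be a matroid and $H$ a graph on the same set $V$. Let $w\ge0$ and $x\in P(M)$ be rational vectors with*

$$
x(N_K(v))\le1\qquad\text{for all }v\in V. \tag{1}
$$

*Then a set $S$ that is independent in $M$, stable in $H$, and satisfies $w(S)\ge w\cdot x$ can be found in deterministic polynomial time.*

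We use three standard facts.

**(F1)** The intersection of two integral polymatroids is an integral polytope (Edmonds 1970).

**(F2)** Linear programs over matroid polytopes with additional explicit constraints can be solved in oracle-polynomial time. An optimal vertex and optimal dual multipliers can be computed (Grötschel et al. 1988).

**(F3)** Integral generalized polymatroids include integral polymatroids and integral boxes. They are closed under faces, reflection in the origin, products, Minkowski sums and coordinate projections. They are also closed under nonempty intersection with an integral box, or with a hyperplane fixing the sum of all coordinates at an integer. One that lies in the unit cube and in such a hyperplane is the base polytope of a matroid (Frank and Tardos 1988).

### 3.1 Light neighborhoods

We first treat the case in which all neighborhoods have small mass.

**Lemma 4** *Let $L$ be a matroid and $\Gamma$ a graph on $U$. Let $y$ lie in the base polytope of $L$, with $y(N_2(v))\le1/100$ for all $v$. For every $F\subseteq U$ with $y(F)\le1/8$, a stable base disjoint from $F$ can be found in polynomial time.*

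*Proof* Let $r$ be the rank of $L$. Algorithm 1 receives a stable independent set $I$ of *deficiency* $d=r-|I|\ge1$, and a set $F$ with $y(F)\le d/8$. We claim that it returns a stable independent set $I'$ with

$$
I'\subseteq I\cup(U\setminus F),\qquad I\subseteq\operatorname{span}(I'),\qquad |I'|\ge|I|+d/4, \tag{2}
$$

and that it makes at most $2r/d$ calls in total, including the initial one. Repeated application, starting from $I=\emptyset$, then proves the lemma.

> **Algorithm 1: Improve$(I,F)$**
>
> 1. Put $d=r-|I|$ and $a=\lceil d/2\rceil$. Greedily choose disjoint sets $A_1,\dots,A_{32}\subseteq U\setminus(F\cup I)$ of size $a$, such that each $I\cup A_k$ is independent and the elements of $A=\bigcup_k A_k$ are pairwise at distance at least 3.
> 2. Put $J=I$. Throughout, $B$ denotes $J\cap N_1(A)$.
> 3. **While** $|J|<|I|+d/4$ and $|B|>16a$: compute $J'=\text{Improve}(J\setminus B,\ F\cup N_1(A\cup B))$, and replace $J$ by a maximal independent subset of $J'\cup B$ that contains $J'$.
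> 4. **If** $|J|\ge|I|+d/4$, return $J$. Otherwise choose $k$ for which the set $A'$ of elements of $A_k$ with no neighbor in $J$ is largest. Return a maximal independent subset of $J\cup A'$.

We prove the claim by downward induction on $d$.

*Step 1 can be completed.* At any moment, the elements excluded by $F$ or by the distance condition have mass at most $d/8+32a/100\le d/2$. The rank of a set is at least its mass. So the other elements have rank at least $\lceil r-d/2\rceil=|I|+a$. While $|A_k|<a$, one of them lies outside the span of $I\cup A_k$.

*The recursive calls are valid.* In Step 3 we have $|B|>16a\ge8d$. The deficiency $d'$ of $J\setminus B$ is at least $|B|$, and hence exceeds $d$. The new forbidden set has mass at most

$$
\frac d8+\frac{32a+|B|}{100}\le\frac{|B|}{64}+\frac{3|B|}{100}\le\frac{d'}8 .
$$

The induction hypothesis therefore applies. The elements of $J'\setminus J$ avoid $F\cup N_1(A\cup B)$, so $J'\cup B$ is stable. This set also spans the old $J$. Consequently $J$ always remains stable and independent, spans $I$, avoids $A$, and lies in $I\cup(U\setminus F)$.

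*The set $B$ shrinks geometrically.* By (2) and $|J|\ge|I|$,

$$
|J'|\ge|J|-|B|+\frac{r-|J|+|B|}{4}\ge|I|+\frac d4-\frac34|B| .
$$

The next value of $B$ is $J_{\rm new}\setminus J'$. If the loop continues, then $|J_{\rm new}|<|I|+d/4$, so this set has fewer than $\frac34|B|$ elements. Since $d'\ge|B|>8d$ in every iteration, the deficiencies of the recursive calls satisfy

$$
\sum\frac1{d'}\le\frac1{8d}\sum_{j\ge0}\Big(\frac34\Big)^j=\frac1{2d}.
$$

The total number of calls is thus at most $1+r/d\le2r/d$.

*The output satisfies (2).* Only the second case of Step 4 needs an argument. There $|B|\le16a$, and each element of $B$ has at most one neighbor in $A$. Hence at least half of $A$ has no neighbor in $J$, and $|A'|\ge a/2\ge d/4$. The set $J\cup A'$ is stable and spans the independent set $I\cup A'$. This gives (2). □

**Lemma 5** *Let $L$, $\Gamma$ and $y$ be as in Lemma 4, with $y(N_2(v))\le1/200$ for all $v$. For every rational $p\ge0$, a stable base $S$ with $p(S)\ge p\cdot y/5$ can be found in polynomial time.*

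*Proof* Delete the elements with $y_v=0$; this preserves the rank. If none remain, return the empty set. Otherwise list the elements in nonincreasing order of $p$, and let $e$ be the first. Split off consecutive blocks $U_0,U_1,\dots$ for as long as possible, making $U_k$ shortest subject to $y(U_k)\ge2^k$.

Let $L_k$ be a copy of the restriction of $L$ to $U_k$, truncated to rank $2^k$. Its base polytope contains the restriction of $y$ to $U_k$, scaled down to total $2^k$.

Form the direct sum of $L$ and all the $L_k$, with the concatenation of these vectors. Make two elements adjacent if their originals are equal or adjacent. Each original appears at most twice, so balls of radius 2 have mass at most $1/100$. Apply Lemma 4, forbidding all appearances of elements of $N_1(e)$. Let $W$ consist of $e$ and the originals of the resulting base. Then $W$ is stable, spans $L$, and has rank at least $2^k$ inside each $U_k$.

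We claim that every nonempty initial segment $X$ of the list satisfies

$$
\operatorname{rank}(W\cap X)\ge y(X)/5 . \tag{3}
$$

If $y(X)<1$, this holds because $e\in W\cap X$ is not a loop. Otherwise, let $k$ be largest with $U_k\subseteq X$. Then

$$
y(X)\le\sum_{j\le k}\Big(2^j+\frac1{200}\Big)+2^{k+1}\le5\cdot2^k,
$$

which proves (3).

Choose a base $S\subseteq W$ greedily in the order of the list. It satisfies $|S\cap X|=\operatorname{rank}(W\cap X)$ for each initial segment $X$. Since $p$ is a nonnegative combination of incidence vectors of initial segments, the lemma follows from (3). □

### 3.2 Heavy neighborhoods

We return to the setting of Theorem 3, with distances measured in $H$. Call $v$ *heavy* if $x(N_4(v))>1/2000$.

**Lemma 6** *One can find in polynomial time sets $C_1,\dots,C_m$ and subsets $D_i\subseteq C_i$ such that*

*(a) the sets $C_i$ cover the heavy vertices and are pairwise at distance at least 3;*

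*(b) $x(C_i)\le1$ and $x(D_i)\le1/2$;*

*(c) if $u\in C_i$ has a neighbor outside $C_i$, then $N_1(u)\cap C_i\subseteq D_i$.*

*Proof* Link two heavy vertices if their distance is at most 10. Let $Z_1,\dots,Z_m$ be the components of this relation.

Fix $u\in Z_i$, and suppose that some vertex of $Z_i$ is at distance at least $20\cdot1999$ from $u$. Following links from $u$ to that vertex, we find for each $j=0,\dots,1999$ a heavy vertex whose distance from $u$ lies in $[20j,20j+9]$. The balls of radius 4 around these 2000 vertices are disjoint and lie in $N_K(u)$. Their total mass exceeds 1, contrary to (1). Hence $N_4(Z_i)\subseteq N_K(u)$, and so $x(N_4(Z_i))\le1$.

It follows that, for some $s\in\{2,4\}$, the set $D_i=N_s(Z_i)\setminus N_{s-2}(Z_i)$ has mass at most $1/2$. Put $C_i=N_s(Z_i)$. Then (b) holds. Different sets $Z_i$ are at distance at least 11, which gives (a). A vertex as in (c) is at distance exactly $s$ from $Z_i$, which gives (c). □

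*Proof of Theorem 3* Let $T=V\setminus\bigcup_iC_i$. Define

$$
P_1=2P(M),\qquad P_2=\{z\ge0:\ z(C_i)\le2,\ z(D_i)\le1\ \text{for all } i,\ \ z_v\le1\ \text{for }v\in T\}.
$$

Both are integral polymatroids, the second because its constraints form a laminar family. By (F1), $P=P_1\cap P_2$ is integral. Lemma 6 shows that $2x\in P$.

We first find an integral $z\in P$ such that

$$
w\cdot z\ge2\,w\cdot x,\qquad\text{and the vertices of }T\cap\operatorname{supp}z\text{ are pairwise at distance at least }3. \tag{4}
$$

If $T=\emptyset$, it suffices to maximize $w$ over $P$. So assume $T\ne\emptyset$.

*Step 1: choosing a face.* Maximize $w\cdot z$ over $P$ subject to $z_v\le10x_v$ for $v\in T$. Let $z^*$ be optimal. Let $p\ge0$ be optimal multipliers for these additional constraints, extended by zero outside $T$. By duality, $z^*$ lies in the face $\Phi$ of $P$ on which $w-p$ is maximized, and $p\cdot z^*=10\,p\cdot x$.

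*Step 2: the face defines a matroid.* Let $\Pi$ be the projection of $\Phi$ onto the coordinates in $T$. Write $\Phi=\Phi_1\cap\Phi_2$, where $\Phi_j$ is a face of $P_j$. The polytope $P_2$ is the product of a polymatroid on $V\setminus T$ and the cube $[0,1]^T$. Hence $\Phi_2=\Phi'\times\Phi''$, where $\Phi'$ is a face of that polymatroid and $\Phi''$ is an integral box. Now

$$
\{0\}\times\Pi=\big(\Phi_1+((-\Phi')\times\{0\})\big)\cap\big(\{0\}\times\Phi''\big),
$$

so $\Pi$ is an integral generalized polymatroid by (F3).

Add a set $\Delta$ of $200|T|$ dummy elements. By (F3) again,

$$
\{(u,u')\in\Pi\times[0,1]^\Delta:\ u(T)+u'(\Delta)=|T|\}
$$

is the base polytope of a matroid $L$. A set is independent in $L$ exactly when this polytope has a point equal to 1 on that set. This can be tested by (F2).

*Step 3: applying Lemma 5.* Let $y$ equal $z^*$ on $T$, and spread the mass $|T|-z^*(T)$ evenly over $\Delta$. Then $y$ lies in the base polytope of $L$.

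Let $\Gamma$ join two vertices of $T$ when their distance in $H$ is at most 2, and leave the dummies isolated. No vertex of $T$ is heavy, and $y\le10x$ on $T$. Each dummy has mass at most $1/200$. Thus every ball of radius 2 in $\Gamma$ has $y$-mass at most $1/200$.

Apply Lemma 5, with $p=0$ on $\Delta$. Let $u\in\Pi$ be the incidence vector of the part of the resulting base that lies in $T$. Then $p\cdot u\ge p\cdot z^*/5=2\,p\cdot x$.

Since $u$ is a 0-1 vector, the points of $\Phi$ that project to $u$ form a nonempty face of $P$. Compute a vertex $z$ of this face. It is integral, and

$$
w\cdot z=(w-p)\cdot z+p\cdot u\ge(w-p)\cdot 2x+2\,p\cdot x=2\,w\cdot x .
$$

The base is stable in $\Gamma$, so (4) holds.

*Step 4: halving.* Let $Y=\operatorname{supp}z$. We claim that $z(X)\le2$ for every component $X$ of $H[Y]$. If $X$ avoids $T$, it lies in a single $C_i$ by Lemma 6(a), and the claim holds.

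Suppose that $v\in X\cap T$. Then $z_v=1$, and we may assume that $v$ has a neighbor $v'$ in $Y$. By (4) and Lemma 6(a), all neighbors of $v$ in $Y$ lie in one set $C_i$. By Lemma 6(c) they lie in $D_i$. As $z(D_i)\le1$, the vertex $v'$ is the only one, and $z_{v'}=1$.

The vertex $v'$ has no neighbor in $Y\cap C_i$, since that neighbor would also lie in $D_i$. It has none in another $C_j$, by Lemma 6(a). It has none in $Y\cap T$ other than $v$, by (4). Thus $X=\{v,v'\}$, and the claim follows.

Therefore $z/2$ lies both in $P(M)$ and in the polytope of the partition matroid on $Y$ that allows one vertex from each component of $H[Y]$. Weighted matroid intersection gives a common independent set $S$ with $w(S)\ge w\cdot z/2\ge w\cdot x$. This set is stable in $H$. □

## 4 Approximable special cases

Fix a rational $\rho\ge1$ and an integer $t\ge0$, and suppose that every $\rho$-packing in $Q$ has order at most $t$.

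For a trial value $\theta$, let $V_\theta=\{i:q_{ii}\le\theta\}$. For $k=0,\dots,17$, let $G_k$ be the graph on $V_\theta$ that joins distinct items $i,j$ when $q_{ij}>\rho^k\theta$. Thus $G_0\supseteq G_1\supseteq\dots\supseteq G_{17}$. A *fork of level $k$* is a $(\rho^k\theta,\rho)$-fork in $V_\theta$. Its center is adjacent to both leaves in $G_{k+1}$, and its leaves are nonadjacent in $G_k$.

We remove forks by branching. The use of a counting potential follows Gartland and Lokshtanov (2020) and the halving argument of Alon et al. (2021).

**Lemma 7** *Given $W\subseteq V_\theta$ and $k\le16$, one can list in time $n^{O(1+t\log n)}$ subsets of $W$ without forks of level $k$, such that each stable set of $G_k[W]$ is contained in one of them.*

*Proof* In this proof, a packing is a possibly empty collection of disjoint forks of level $k$ with no edge of $G_k$ between different forks. Neighborhoods are taken in $G_k$. Let $\mu(W)$ be the number of packings in $W$. Then $1\le\mu(W)\le(n^3+1)^t$, and $\mu(W)$ can be computed by enumeration.

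If $W$ has no fork of level $k$, list $W$. Otherwise let $X$ be the set of items of such a fork. A packing that avoids $N_1(X)$ can be extended by this fork, and the extension meets $N_1(X)$. This map is injective, so at least half of all packings meet $N_1(X)$. Hence some $v\in X$ satisfies

$$
\mu(W\setminus N_1(v))\le\tfrac56\,\mu(W).
$$

Recursively list sets for $W\setminus\{v\}$ and for $W\setminus N_1(v)$, and add $v$ to each set of the second list. In such a set $v$ is isolated in $G_k$, so it belongs to no fork of level $k$. The first list covers the stable sets that avoid $v$, and the second covers those that contain $v$.

A branch of the recursion has at most $n$ steps, of which at most $\log_{6/5}\mu(W)=O(t\log n)$ are of the second kind. This gives the time bound. □

**Lemma 8** *If $W\subseteq V_\theta$ has no fork of any level $0,\dots,16$, then every ball of radius $K$ in $G_{17}[W]$ is a clique of $G_0$.*

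*Proof* We show for $j=0,\dots,17$ that distinct vertices at distance at most $2^j$ in $G_{17}[W]$ are adjacent in $G_{17-j}$. This is clear for $j=0$, and for vertices at distance 1.

Let $b,b'$ be at distance between 2 and $2^{j+1}$. A shortest path between them has an internal vertex $a$ within distance $2^j$ of both. By induction, $a$ is adjacent to both in $G_{17-j}$. There is no fork of level $16-j$, so $b$ and $b'$ are adjacent in $G_{16-j}$.

Since $2K\le2^{17}$, the lemma follows. □

These lemmas supply an approximate feasibility test for the threshold method of Punnen and Zhang (2011).

> **Algorithm 2: The Threshold Rounding Algorithm**
>
> **For** each entry $\theta$ of $Q$, in increasing order:
>
> 1. Start with the list $\{V_\theta\}$. For $k=0,\dots,16$, replace each listed set by the sets given by Lemma 7.
> 2. For each set $W$ in the final list, put $H=G_{17}[W]$ and maximize $w\cdot x$ over $P(M|W)$ subject to (1).
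> 3. **If** some optimum is at least $c$, round it by Theorem 3, output the resulting set, and stop.

**Theorem 9** *Let $\rho\ge1$ be a fixed rational, and suppose that every $\rho$-packing in $Q$ has order at most $t$. Then Algorithm 2 finds a feasible solution of MQBKP whose cost is at most $\rho^{17}$ times the optimum. Its running time is $n^{O(t\log n)}$ times a polynomial in $n$ and the encoding length of $w$ and $c$. In particular, it is polynomial if $Q$ has no $(\theta,\rho)$-fork for any $\theta$.*

*Proof* A set produced at the trial value $\theta$ is feasible, lies in $V_\theta$, and is stable in $G_{17}$. So its cost is at most $\rho^{17}\theta$.

Now let $\theta$ be the optimal value and $S^*$ an optimal solution. Then $S^*$ is stable in every $G_k$, so it lies in some set $W$ of the final list. By Lemma 8, its incidence vector satisfies (1). The algorithm therefore stops at this value of $\theta$ or earlier. The time bound follows from Lemma 7, (F2) and Theorem 3. □

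Theorems 1, 2 and 9 give the classification.

**Corollary 10** *Let $\mathcal Q$ be a hereditary class. In the oracle model, MQBKP on $\mathcal Q$ has*

*(a) a quasi-polynomial time constant-factor approximation if and only if $\varphi(\mathcal Q)<\infty$;*

*(b) a quasi-polynomial time $(1+\epsilon)$-approximation for each fixed $\epsilon>0$ if and only if $\varphi(\mathcal Q)=1$.*

*If $\mathcal Q$ is constructible, the same statements hold for QBST, unless every problem in NP is solvable in quasi-polynomial time.*

## 5 Variations

Let us first consider the max-min version with a metric $d$ on $E$:

$$
\begin{aligned}
&\text{Maximize} && \min\{d(i,j): i,j\in S,\ i\ne j\}\\
&\text{Subject to} && w(S)\ge c,\quad S\text{ is independent in }M.
\end{aligned}
$$

We assume that no single item is feasible. Fair max-min diversification is the base problem of this version for a partition matroid.

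**Theorem 11** *For every metric and every matroid, the max-min version has a deterministic polynomial time $80000$-approximation algorithm. The solution satisfies both constraints exactly.*

*Proof* For each positive distance $\theta$, let $H$ join the pairs with $d(i,j)<\theta/(2K)$. By the triangle inequality, two items in a ball of radius $K$ in $H$ satisfy $d(i,j)<\theta$. If the optimum is at least $\theta$, an optimal solution therefore satisfies (1). In that case the maximum of $w\cdot x$ over $P(M)$ subject to (1) is at least $c$.

Take the largest $\theta$ for which this maximum is at least $c$. Theorem 3 gives a feasible set in which all distances are at least $\theta/(2K)$. □

Next we show that the threshold in Theorem 1 is exact for estimating the optimal value. We use the following known result. It is Theorem 4.5 of Aharoni and Berger (2006), combined with the domination bound for the connectivity of the complex of stable sets (Aharoni and Haxell 2000; Meshulam 2003).

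**(F4)** Let $H$ be a graph on the ground set $W$ of a matroid with rank function $r$. Suppose that each $X\subseteq W$ contains $r(W)-r(W\setminus X)$ vertices that are pairwise at distance at least 3 in $H$. Then some base is stable in $H$.

**Theorem 12** *For every rational $\rho>\varphi(\mathcal Q)$, the optimal value of the base problem on $\mathcal Q$ can be estimated within a factor $\rho$ using $n^{O(\log n)}$ oracle calls, if all other computation is free.*

*Proof* For each entry $\theta$ of $Q$, apply Lemma 7 to $V_\theta$ with $k=0$. For each listed $W$, test whether the base polytope of $M$ contains a convex combination $x$ of stable sets of $G_0[W]$. By the ellipsoid method, a test needs polynomially many oracle calls. Some test succeeds when $\theta$ is the optimal value.

Suppose that a test succeeds. Then $W$ spans $M$, and $x(X)\ge r(W)-r(W\setminus X)$ for each $X\subseteq W$. So $X$ contains a stable set of $G_0$ of at least this size. Its vertices are pairwise at distance at least 3 in $G_1[W]$, because $W$ has no fork of level 0. By (F4), there is a base of cost at most $\rho\theta$.

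Hence, for the least successful $\theta$, the optimal value lies between $\theta$ and $\rho\theta$. □

Finally, the matroid in Theorem 9 cannot be replaced by the matchings of a graph unless $P=NP$. Matching with pairwise disjoint conflict pairs is NP-hard (Darmann et al. 2011), and the 0-1 matrix of such conflicts has no forks.

## 6 Conclusions

For hereditary classes of cost matrices, packings of forks are the only obstruction to approximating MQBKP within a constant in quasi-polynomial time. When forks are absent, polynomial time suffices, and this includes max-min dispersion under a matroid constraint. We have not optimized the constants, which are far too large for practical use.

Two questions remain. The first is whether polynomial time suffices for every class of finite fork ratio. The second is where, between $\varphi$ and $\varphi^{17}$, the threshold for finding a solution lies. Theorem 12 shows that, for bases, any oracle lower bound above $\varphi$ would have to separate finding a solution from estimating its value.

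## References

Addanki, R., McGregor, A., Meliou, A., Moumoulidou, Z.: Improved approximation and scalability for fair max-min diversification. In: Proc. ICDT (2022)

Aharoni, R., Berger, E.: The intersection of a matroid and a simplicial complex. Trans. Am. Math. Soc. **358**, 4895–4917 (2006)

Aharoni, R., Haxell, P.: Hall's theorem for hypergraphs. J. Graph Theory **35**, 83–88 (2000)

Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: Proc. FOCS (2021)

Annamalai, C.: Finding perfect matchings in bipartite hypergraphs. Combinatorica **38**, 1285–1307 (2018)

Bansal, N., Sviridenko, M.: The Santa Claus problem. In: Proc. STOC (2006)

Darmann, A., Pferschy, U., Schauer, J., Woeginger, G.J.: Paths, trees and matchings under disjunctive constraints. Discrete Appl. Math. **159**, 1726–1735 (2011)

Davies, S., Rothvoss, T., Zhang, Y.: A tale of Santa Claus, hypergraphs and matroids. In: Proc. SODA (2020)

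Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)

Frank, A., Tardos, É.: Generalized polymatroids and submodular flows. Math. Program. **42**, 489–563 (1988)

Gartland, P., Lokshtanov, D.: Independent set on $P_k$-free graphs in quasi-polynomial time. In: Proc. FOCS (2020)

Graf, A., Harris, D.G., Haxell, P.: Algorithms for weighted independent transversals and strong colouring. ACM Trans. Algorithms **18** (2022)

Graf, A., Haxell, P.: Finding independent transversals efficiently. Comb. Probab. Comput. **29**, 780–806 (2020)

Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

Haxell, P.E.: A condition for matchability in hypergraphs. Graphs Comb. **11**, 245–248 (1995)

Jensen, P.M., Korte, B.: Complexity of matroid property algorithms. SIAM J. Comput. **11**, 184–190 (1982)

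Lovász, L.: The matroid matching problem. In: Algebraic Methods in Graph Theory, pp. 495–517. North-Holland, Amsterdam (1981)

Meshulam, R.: Domination numbers and homology. J. Comb. Theory Ser. A **102**, 321–330 (2003)

Moumoulidou, Z., McGregor, A., Meliou, A.: Diverse data selection under fairness constraints. In: Proc. ICDT (2021)

Punnen, A.P., Zhang, R.: Quadratic bottleneck problems. Naval Res. Logist. **58**, 153–164 (2011)

Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. **8**, 85–89 (1984)

Zhang, R., Kabadi, S.N., Punnen, A.P.: The minimum spanning tree problem with conflict constraints and its variations. Discrete Optim. **8**, 191–205 (2011)

Zhang, R., Punnen, A.P.: Quadratic bottleneck knapsack problems. J. Heuristics **19**, 573–589 (2013). doi:10.1007/s10732-011-9175-1
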